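# ON THE BEST CONTINUOUS PRECONDITIONERS IN THE UPSS METHOD FOR REAL NONSYMMETRIC SINGULAR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** The UPSS method, whose semi-convergence was studied by Miao and Zhang (2019), contains two free symmetric positive definite matrices $P$ and $Q$. We determine how much they can accelerate it on real problems whose leading block $A$ has symmetric part $H\succ0$ and skew-symmetric part $S$ with $\|H^{-1/2}SH^{-1/2}\|_2\le\gamma$. If $P$ depends continuously on $A$, the smallest convergence factor in a worst-case error estimate with a size-independent constant is exactly $\big(\gamma/(1+\sqrt{1+\gamma^2})\big)^{1/2}$. It is attained by $P=H$ with an ideal $Q$. The obstruction is topological: a discontinuous choice of $P$ makes the method terminate within six steps on every such problem.

**Keywords** Singular saddle-point problem, UPSS method, lower bound, symmetric preconditioner, mapping degree.

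**MSC(2010)** 65F10, 65F08, 55M25.

## 1. Introduction

Discretized and linearized incompressible flow equations give rise to the saddle point problem [2]

$$\begin{bmatrix}A&B\\-B^T&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\-g\end{bmatrix}.\tag{1.1}$$

We take real data, with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ of rank $r$, where $1\le r<m\le n$. The system is then singular, and we assume that it has a solution. Put $H=(A+A^T)/2$ and $S=(A-A^T)/2$. For $\gamma>0$, let $\mathcal P_n(\gamma)$ be the set of all $A$ with $H\succ0$ and $\|H^{-1/2}SH^{-1/2}\|_2\le\gamma$, and write

$$\beta=\sqrt{1+\gamma^2},\qquad q=\frac{\gamma}{1+\beta}.$$

Dou, Yang and Wu [5] combined the Uzawa iteration with the shift splitting of [1] and obtained the following method.

**Method 1.1** (The UPSS Method). *Choose $\alpha,\tau>0$ and symmetric positive definite (SPD) matrices $P$ and $Q$. Starting from $x_0,y_0$, set*

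$$\begin{cases}x_{k+1}=x_k+2(\alpha P+A)^{-1}(f-Ax_k-By_k),\\ y_{k+1}=y_k+\tau Q^{-1}(B^Tx_{k+1}-g).\end{cases}\tag{1.2}$$

Miao and Zhang [10] showed that (1.2) is semi-convergent on singular problems when $\tau$ is small enough. Their analysis allows any $P$ and does not optimize the rate. Their experiments use $P=H$, with $\alpha$ and $\tau$ tuned for each problem. Preconditioning by $H$ is classical, and $q$ is the convergence factor of Widlund's method [16]. Recent upper bounds in terms of the size of the skew part are given by Spillane [14] for general Hermitian preconditioners, and by Chen and Greif [4] for saddle point systems.

These results leave open whether another $P$ could do much better. Oracle lower bounds such as [17] do not apply, since $P$ and $Q$ may be computed from the whole matrix. For complex data, a lower bound follows by applying Kahan's determinant argument for SOR [9] to $A=(1+\mathrm i\gamma)I$. For real data no single bad matrix exists: we show that each problem admits $P$ and $Q$ with which (1.2) terminates within six steps.

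In this paper we prove that the determinant bound nevertheless survives for real data, as a bound on the number of steps, whenever $P$ is a *continuous* function of $A$. This covers $I$, $H$, the block diagonal parts of $H$, $A^TH^{-1}A$, and any SPD matrix produced by a neural network with continuous activations. The cost of forming $P$ is unrestricted, and $\alpha,\tau,Q$ may be tuned arbitrarily for each problem. For continuous choices of $P$ we obtain two sharp results.

- The best worst-case convergence factor, in an estimate with a size-independent constant, is $\sqrt q$.
- For even $n$ and each fixed $B$, the least number of steps in which termination can be guaranteed is $n+r$.

We also prove a weaker bound, with factor $q$, when the preconditioner changes at every step or is selected from a finite list of continuous functions of $(A,B)$, provided $n$ is large enough. All the results concern the iteration (1.2) without damping or Krylov acceleration. The hard matrices are in general dense.

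Topological lower bounds for numerical algorithms go back to Smale [13]. We are not aware of an earlier one for preconditioning. The terminating examples rest on the known fact that congruence can move the arguments of the eigenvalues towards their mean; see Horn and Steinberg [8] and also [15]. They differ from the ideal preconditioners of [11] in that $P$ and $Q$ stay symmetric.

## 2. Optimal semi-convergence rate of the UPSS method

We write $R(\cdot)$ and $N(\cdot)$ for range and null space. Given a solution $(x_\star,y_\star)$ of (1.1), define

$$u_k=x_k-x_\star,\qquad v_k=B(y_k-y_\star),\qquad e_k=(u_k,v_k)\in\mathcal E:=\mathbb R^n\times R(B).$$

The error $e_k$ does not depend on the solution chosen, and it vanishes exactly when $(x_k,y_k)$ solves (1.1). With $K=\tau BQ^{-1}B^T$, the iteration reads

$$\alpha P(u_{k+1}-u_k)+A(u_{k+1}+u_k)+2v_k=0,\qquad v_{k+1}=v_k+Ku_{k+1}.\tag{2.1}$$

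Thus $e_{k+1}=Te_k$, where

$$T=\begin{bmatrix}I&0\\K&I\end{bmatrix}\begin{bmatrix}(\alpha P+A)^{-1}(\alpha P-A)&-2(\alpha P+A)^{-1}\\0&I\end{bmatrix}\quad\text{on }\mathcal E.\tag{2.2}$$

If the spectral radius $\rho(T)$ is below one, the increments of (1.2) are summable. The method is then semi-convergent, and $\rho(T)$ is the pseudo-spectral radius considered in [10].

We measure errors by

$$\|(u,v)\|^2=u^THu+v^TH^{-1}v$$

and use the induced operator norm. This norm, the class $\mathcal P_n(\gamma)$ and (2.1) are invariant under the changes of coordinates

$$(A,P,B,u,v)\mapsto(X^TAX,\ X^TPX,\ X^TB,\ X^{-1}u,\ X^Tv).\tag{2.3}$$

**Definition 2.1.** For a fixed $B$, a *continuous rule* is a continuous map $A\mapsto P(A)$ from $\mathcal P_n(\gamma)$ to the SPD matrices. A *jointly continuous rule* is an SPD-valued continuous function $P(A,B)$ of $A\in\mathcal P_n(\gamma)$ and of $B\in\mathbb R^{n\times m}$ of rank $r$.

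We first show that every continuous rule is, at some $A$, within rank one of a matrix commuting with $A$. We use the following facts about the mapping degree.

**Lemma 2.1** ([12]). *Let $\mathcal M$ be an oriented smooth manifold of dimension $\nu$ without boundary. Every proper continuous map $\mathcal M\to\mathbb R^\nu$ has an integer degree, which is invariant under proper homotopies. For a smooth map, the degree is the sum of the signs of the Jacobian over the preimage of any regular value. A map of nonzero degree is onto.*

Let $n=2p$. Let $\mathbb T=SO(2)^p$ be the group of block diagonal rotations, and let $\mathcal F=O(n)/\mathbb T$ be the compact manifold of cosets $[U]=U\mathbb T$. For $d\in\mathbb R^p$ put $D(d)=\operatorname{diag}(d_1I_2,\dots,d_pI_2)$.

**Lemma 2.2.** *Let $P$ be a continuous map from $\mathcal F$ to the real symmetric $n\times n$ matrices. Then there are $U\in O(n)$, $d\in\mathbb R^p$ and $z\in\mathbb R^n$ such that*

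$$P([U])=UD(d)U^T-zz^T.$$

**Proof.** On $\mathcal M=\mathcal F\times\mathbb R^p\times\mathbb R^n$ define

$$\Phi([U],d,z)=UD(d)U^T-zz^T.$$

The dimension of $\mathcal M$ is $n(n+1)/2$, the same as that of the space of symmetric matrices. Since $\mathbb T$ is connected, $\mathcal F$ has an orientation preserved by all left translations. This orients $\mathcal M$.

*Step 1: properness.* The plane spanned by columns $2j-1$ and $2j$ of $U$ contains a nonzero vector orthogonal to $z$. Hence each $d_j$ is an eigenvalue of $\Phi$, so $|d_j|\le\|\Phi\|_2$ and $\|z\|_2^2\le2\|\Phi\|_2$. Since $P$ is bounded, $\Phi-tP$ for $0\le t\le1$ is a proper homotopy. By Lemma 2.1, it suffices to show that $\deg\Phi\ne0$.

*Step 2: a regular fibre.* By Sard's theorem, $\Phi$ has a regular value $Y$ with distinct eigenvalues. Since $\Phi([VU],d,Vz)=V\Phi([U],d,z)V^T$ for $V\in O(n)$, we may take $Y=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1>\dots>\lambda_n$.

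Suppose $\Phi([U],d,z)=Y$. The eigenvalues $\mu_i$ of $Y+zz^T=UD(d)U^T$ have even multiplicities and satisfy $\mu_1\ge\lambda_1\ge\mu_2\ge\dots\ge\mu_n\ge\lambda_n$. Therefore $\mu_{2j-1}=\mu_{2j}=\lambda_{2j-1}$. By the determinant formula for rank-one updates (see [6]), this is equivalent to

$$1-\sum_{i=1}^n\frac{z_i^2}{t-\lambda_i}=\prod_{j=1}^p\frac{t-\lambda_{2j-1}}{t-\lambda_{2j}}.$$

Comparing residues, this identity holds if and only if

$$z_{2j-1}=0,\qquad z_{2j}^2=(\lambda_{2j-1}-\lambda_{2j})\prod_{i\ne j}\frac{\lambda_{2j}-\lambda_{2i-1}}{\lambda_{2j}-\lambda_{2i}}\qquad(1\le j\le p).$$

All factors on the right are positive, so the fibre over $Y$ is nonempty. A point of the fibre is specified by the signs of the $z_{2j}$, together with an orientation of each of the $p$ eigenplanes of $Y+zz^T$ and an ordering of these planes.

*Step 3: the signs.* Any two points of the fibre are therefore related by a composition of maps of the following three kinds. We check that each preserves the sign of the Jacobian. Let $V$ denote a diagonal matrix with one entry $-1$ and all other diagonal entries $1$.

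(a) The map $([U],d,z)\mapsto([VU],d,Vz)$ reverses the orientation of $\mathcal M$. On the target it corresponds to $Z\mapsto VZV$, which fixes $Y$ and negates $n-1$ coordinates. As $n$ is even, this also reverses orientation.

For the other two kinds, let $W\in O(n)$ normalize $\mathbb T$. The map $[U]\mapsto[UW]$ commutes with left translations. Its effect on orientation is therefore given by the determinant of $Z\mapsto W^TZW$ on the skew-symmetric matrices modulo the Lie algebra $\mathfrak t$ of $\mathbb T$. On the space of all skew-symmetric matrices, this determinant is $(\det W)^{n-1}$.

(b) The map $([U],d,z)\mapsto([UV],d,z)$ leaves $\Phi$ unchanged. The determinant is $-1$ on the skew-symmetric matrices and $-1$ on $\mathfrak t$, so orientation is preserved.

(c) Let $W$ exchange two of the $p$ coordinate planes, and let $d'$ be $d$ with the corresponding entries exchanged. The map $([U],d,z)\mapsto([UW],d',z)$ leaves $\Phi$ unchanged. The determinant is $1$ on the skew-symmetric matrices and $-1$ on $\mathfrak t$. The orientations of $\mathcal F$ and $\mathbb R^p$ are both reversed, so that of $\mathcal M$ is preserved.

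All points of the fibre thus have the same sign, and $|\deg\Phi|=4^pp!$. □

A rank-one change can make a determinant vanish. The next lemma shows that the determinant before the change still limits the decay of the powers.

**Lemma 2.3.** *Let $T,T'$ be linear maps of a Euclidean space that agree on a subspace of codimension at most one. Let $\mathcal W$ be a $T'$-invariant subspace of dimension $\nu\ge2$. If $\theta>0$ and $\|T^j\|\le c\theta^j$ for all $j\ge0$, then*

$$|\det(T'|_{\mathcal W})|\le\tfrac53\sqrt\nu\,c\,\|T'\|\,\theta^{\nu-1}.$$

**Proof.** Put $\sigma=\theta\sqrt{\nu/(\nu-1)}$ and $|e|^2=\sum_{j\ge0}\sigma^{-2j}\|T^je\|^2$. This norm comes from an inner product, and

$$\|e\|\le|e|\le c\sqrt\nu\,\|e\|,\qquad|Te|\le\sigma|e|.$$

Choose a basis of $\mathcal W$, orthonormal for $|\cdot|$, such that $T=T'$ on its first $\nu-1$ vectors. Hadamard's inequality gives $|\det(T'|_{\mathcal W})|\le\sigma^{\nu-1}c\sqrt\nu\,\|T'\|$. Finally, $(\sigma/\theta)^{\nu-1}\le\exp(1/2)<5/3$. □

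These lemmas give the main lower bound.

**Theorem 2.1.** *Let $n$ be even, let $B$ have rank $r$, and let $P$ be a continuous rule. There is an $A\in\mathcal P_n(\gamma)$ such that the following hold for all $\alpha,\tau>0$ and all SPD $Q$.*

*(i) $T^k\ne0$ for every $k<n+r$.*

*(ii) If $0<\varepsilon<1$, $\|T^k\|\le\varepsilon$, and $\|T^j\|\le L$ for all $j\ge0$, then*

$$k\ge\frac{(n+r-1)\ln(1/\varepsilon)}{n\ln(1/q)+\ln\big(20\beta^2\sqrt{n+r}\,L^2/\varepsilon\big)}.\tag{2.4}$$

**Proof.** Let $J$ be the direct sum of $p=n/2$ copies of $\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. The matrix $A=I+\gamma UJU^T$ belongs to $\mathcal P_n(\gamma)$ and depends only on $[U]$. By Lemma 2.2 we can choose $U$ so that

$$P(A)=G-zz^T,\qquad G=UD(d)U^T.$$

All $d_j$ are positive because $G\succeq P(A)$. Since $H=I$, the norm on $\mathcal E$ is the Euclidean one.

Fix $\alpha,\tau,Q$, and let $T'$ be the map (2.2) with $G$ in place of $P$ and the same $K$. Write $(u',v')=T'(u,v)$. By (2.1), $T$ and $T'$ agree on

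$$\mathcal E_0=\{(u,v)\in\mathcal E:\ z^T(u'-u)=0\},$$

which has codimension at most one.

On the $j$th plane of $U$, the matrix $C'=(\alpha G+A)^{-1}(\alpha G-A)$ is a rotation multiplied by a number $q_j>0$. With $t=\alpha d_j$,

$$1>q_j^2=\frac{(t-1)^2+\gamma^2}{(t+1)^2+\gamma^2}=1-\frac4{t+2+\beta^2/t}\ge\frac{\beta-1}{\beta+1}=q^2.\tag{2.5}$$

Hence $\det T'=\det C'\ge q^n$.

(i) Since $T'$ is invertible, $N(T)\cap\mathcal E_0=\{0\}$. So $\dim N(T)\le1$ and $\dim N(T^k)\le k$, while $\dim\mathcal E=n+r$.

(ii) We first bound $K$. Let $a\in\mathbb R^n$. Since $A$ is positive definite, there is a $u\in a+N(B^T)$ with $Au\perp N(B^T)$. Then

$$\|u\|_2^2=u^TAu=a^TAu\le\beta\|a\|_2\|u\|_2.$$

The vector $e=(u,-Au)$ lies in $\mathcal E$ and has $\|e\|\le\sqrt2\beta^2\|a\|_2$. By (2.1), $Te-e=(0,Ka)$. Therefore $\|K\|_2\le\sqrt2\beta^2(L+1)$.

Now $\|C'\|_2\le1$, $\|(\alpha G+A)^{-1}\|_2\le1$ and $L\ge1$. So (2.2) gives

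$$\|T'\|\le3(1+\|K\|_2)\le12\beta^2L.$$

By Lemma 2.3 with $\mathcal W=\mathcal E$, any estimate $\|T^j\|\le c\theta^j$ $(j\ge0)$ implies

$$q^n\le20\beta^2\sqrt{n+r}\;cL\,\theta^{n+r-1}.\tag{2.6}$$

Under the hypotheses of (ii) we have $\|T^j\|\le L\varepsilon^{\lfloor j/k\rfloor}$. We may therefore take $\theta=\varepsilon^{1/k}$ and $c=L/\varepsilon$. Taking logarithms in (2.6) gives (2.4). □

For fixed $\gamma$ and $\varepsilon$, and any transient growth with $\ln L=o(n)$, the right side of (2.4) is

$$\Big(1+\frac rn-o(1)\Big)\frac{\ln(1/\varepsilon)}{\ln(1/q)}\qquad(n\to\infty).$$

If the rule is also continuous in $B$, rank deficiency lets us replace $1+r/n$ by $2$ when $r$ is large.

**Theorem 2.2.** *Let $n$ and $r$ be even, let $m=n$, and let $P$ be a jointly continuous rule. There are $A\in\mathcal P_n(\gamma)$ and $B$ of rank $r$ such that the following hold for all $\alpha,\tau>0$ and all SPD $Q$.*

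*(i) $\|T^k\|\ge q^k$ for every $k<n-r$.*

*(ii) Theorem 2.1(ii) holds with $n$ replaced by $r$ throughout (2.4).*

**Proof.** The matrix $B=U\operatorname{diag}(I_r,0)U^T$ depends only on $[U]$. Repeat the preceding construction with $P(A,B)$. Both $A$ and $G$ now leave $R(B)$ and $N(B^T)$ invariant.

(i) The space $N(B^T)\times\{0\}$ is $T'$-invariant, and on it $\|T'e\|\ge q\|e\|$ by (2.5). Its dimension exceeds $k$, so it contains an $e\ne0$ with $(T')^je\in\mathcal E_0$ for $0\le j<k$. Then $T^ke=(T')^ke$.

(ii) The space $\mathcal W=R(B)\times R(B)$ is $T'$-invariant and has dimension $2r$. By (2.5), $\det(T'|_{\mathcal W})\ge q^r$. Apply Lemma 2.3 to this $\mathcal W$, with the same bound on $\|T'\|$. □

Next we show that the bounds are attained and that continuity cannot be dropped. For an SPD matrix $P$, put

$$Q_P=B^TP^{-1}B+\Pi_0,$$

where $\Pi_0$ is the orthogonal projector onto $N(B)$. This matrix is SPD.

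**Theorem 2.3.** *Let $A\in\mathcal P_n(\gamma)$, let $B$ have rank $r$, and take $\tau=\alpha$ and $Q=Q_P$.*

*(i) If $P=H$ and $\alpha=\beta$, then $\|T^k\|\le(\beta+2)\,q^{(k-1)/2}$ for all $k\ge0$.*

*(ii) For each fixed $B$ there is a continuous rule that gives $T^{n+r}=0$ with $\alpha=1$, for every $A$.*

*(iii) There is an SPD matrix $P$ that gives $T^6=0$ with $\alpha=1$, and for which $\sup_j\|T^j\|$ is bounded in terms of $\gamma$ alone.*

**Proof.** By (2.3) we may work in coordinates in which $\alpha P=I$. Then $K$ is the orthogonal projector $\Pi$ onto $R(B)$. Put $C=(I+A)^{-1}(I-A)$ and $w_k=u_k-v_k$. Since $2(I+A)^{-1}=I+C$, we have $u_{k+1}=Cw_k-v_k$, and hence

$$w_{k+1}=(I-\Pi)Cw_k-v_k,\qquad v_{k+1}=\Pi Cw_k.\tag{2.7}$$

The two terms in $w_{k+1}$ are orthogonal.

(i) Here $H=I/\beta$, and $A$ is normal with eigenvalues $(1+\mathrm it)/\beta$, $|t|\le\gamma$. So

$$\|C\|_2^2\le\frac{(\beta-1)^2+\gamma^2}{(\beta+1)^2+\gamma^2}=q^2.$$

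By (2.7), the quantity $\eta_k=q\|w_k\|_2^2+\|v_k\|_2^2$ satisfies

$$\eta_{k+1}\le\|Cw_k\|_2^2+q\|v_k\|_2^2\le q\,\eta_k.$$

In the variables $(u/\sqrt\beta,\sqrt\beta\,v)$ the error norm is Euclidean, and $\eta$ has the coefficient matrix

$$\begin{bmatrix}q\beta&-q\\-q&(1+q)/\beta\end{bmatrix}.$$

This matrix has determinant $q$ and trace at most $\beta+2$. Its condition number is therefore at most $(\beta+2)^2/q$, which proves (i).

(ii) After a fixed orthogonal change of coordinates, $R(B)$ is spanned by the last $r$ coordinate vectors. Let $A=L_0D_0U_0$, with $L_0$ unit lower triangular, $U_0$ unit upper triangular and $D_0$ positive diagonal. These factors exist and are continuous in $A$, because the leading principal minors of $A$ are positive. Take $P=U_0^TD_0U_0$.

Apply (2.3) with $X=U_0^{-1}D_0^{-1/2}$. Then $P$ becomes $I$, $A$ becomes unit lower triangular, and $R(B)$ is unchanged. So $C$ is strictly lower triangular and $\Pi$ is diagonal. Order the components of $w$ and $v$ by their index, putting the component of $v$ first at each index where it is present. The map (2.7) is then strictly lower triangular of order $n+r$.

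(iii) Every matrix in $\mathcal P_l(\gamma)$ is congruent to a direct sum of blocks $[1]$ and $\begin{bmatrix}1&\tan\varphi\\-\tan\varphi&1\end{bmatrix}$, with $0<\sin\varphi\le\delta:=\gamma/\beta$. This follows from the real normal form of $H^{-1/2}SH^{-1/2}$; see [15]. Moreover,

$$\begin{bmatrix}1&0\\\sin\varphi&\cos\varphi\end{bmatrix}\begin{bmatrix}1&\tan\varphi\\-\tan\varphi&1\end{bmatrix}\begin{bmatrix}1&\sin\varphi\\0&\cos\varphi\end{bmatrix}=\begin{bmatrix}1&2\sin\varphi\\0&1\end{bmatrix}.$$

Let $\mathcal V_1=N(B^T)$ and $\mathcal V_2=A^{-T}R(B)$. Then $b^TAa=0$ for $a\in\mathcal V_1$ and $b\in\mathcal V_2$, so $\mathbb R^n=\mathcal V_1\oplus\mathcal V_2$ by positive definiteness. Apply the above congruence to the restriction of the form $A$ to each $\mathcal V_i$. We obtain coordinates in which

$$A=\begin{bmatrix}I+E_1&F\\0&I+E_2\end{bmatrix},\qquad E_1^2=0,\quad E_2^2=0,\qquad\Pi=\begin{bmatrix}0&0\\0&I\end{bmatrix}.$$

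Take $P=I$ in these coordinates. Then $C$ is block upper triangular, with diagonal blocks $C_i=-E_i/2$.

Write $w=(w',w'')$ and $v=(0,v'')$. By (2.7), $w''_{k+1}=-v''_k$ and $v''_{k+1}=C_2w''_k$. Two steps multiply both $w''$ and $v''$ by $-C_2$, so both vanish for $k\ge4$. From then on $w'_{k+1}=C_1w'_k$, and so $e_6=0$.

It remains to bound the powers of $T$. Since $\|C\|_2\le1$, the map (2.7) does not increase $\|w\|_2^2+\|v\|_2^2$. It thus suffices to bound $H$ and $H^{-1}$ in the present coordinates. The diagonal blocks of $H$ have their eigenvalues in $[1-\delta,1+\delta]$. Let $a\in\mathcal V_1$ and $b\in\mathcal V_2$ have unit $H$-norm, and put $t=b^THa$. Then

$$|t|=|b^TSa|=|(b-ta)^TSa|\le\gamma\sqrt{1-t^2},$$

so $|t|\le\delta$. Consequently $(1-\delta)^2I\preceq H\preceq(1+\delta)^2I$. □

For even $n$, Theorems 2.1(i) and 2.3(ii) show that the optimal termination number for continuous rules is $n+r$. Theorem 2.3(ii) also shows that no positive lower bound on $\rho(T)$ holds for all continuous rules. This is why we work with error estimates, for which the answer is as follows.

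**Corollary 2.1.** *Fix $\gamma>0$ and $0<\theta<1$. Consider an estimate*

$$\|T^k\|\le c\,\theta^k\qquad(k\ge0)$$

*for all sizes, all $B$ and all $A\in\mathcal P_n(\gamma)$, with $c$ depending only on $\gamma$ and $\theta$. Continuous rules, with $\alpha,\tau,Q$ chosen for each problem, can achieve such an estimate if and only if $\theta\ge\sqrt q$. Without continuity it can be achieved for every $\theta$.*

**Proof.** Theorem 2.3(i) and (iii) give the two existence statements. For necessity, use (2.6) with $m=n$ even, $r=n-1$ and $L=c$. Taking $n$th roots and letting $n\to\infty$ gives $q\le\theta^2$. □

Finally, we allow a different preconditioner at each step and a choice among several rules. We need a standard fact from complex geometry.

**Lemma 2.4** (cf. [3, 7]). *Let $\mathcal V$ be a holomorphic vector bundle over a complex projective manifold, and let $\Sigma$ be a finite-dimensional space of holomorphic sections whose values span every fibre. If every section in $\Sigma$ has a zero, then every continuous section of $\mathcal V$ has a zero.*

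**Proof.** By parametric transversality, some section in $\Sigma$ is transverse to the zero section. Its zero set is a nonempty compact complex submanifold. This submanifold has positive Kähler volume, so its homology class is nonzero. That class is Poincaré dual to the Euler class of $\mathcal V$. A bundle with a nowhere vanishing continuous section has Euler class zero. □

**Theorem 2.4.** *Let $h,k\ge1$ and $s=hk$. Assume that $m=n>(s+1)(s+2)/2$ and that $n-r=2p$ for an integer $p\ge s+1$. Let $P_{ij}$, $1\le i\le h$, $1\le j\le k$, be jointly continuous rules. Then there are $A\in\mathcal P_n(\gamma)$, $B$ of rank $r$ and an initial error $e_0\ne0$ with the following property. For each $i$, the iteration (1.2) that uses $P_{ij}(A,B)$ in place of $\alpha P$ at step $j$, with arbitrary $\tau$ and $Q$ at each step, satisfies*

$$\|e_k\|\ge q^k\|e_0\|.$$

**Proof.** Call a subspace $E\subset\mathbb C^n$ isotropic if $a^Tb=0$ for all $a,b\in E$. Let $\mathcal X$ be the projective manifold of pairs $(\ell,E)$, where $E$ is isotropic of dimension $p$ and $\ell\subset E$ is a complex line.

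Let $\Pi_E$ be the Hermitian projector onto $E$. Isotropy means that $E$ and $\overline E$ are orthogonal. Hence

$$A=I+\mathrm i\gamma(\Pi_E-\overline{\Pi_E}),\qquad B=I-\Pi_E-\overline{\Pi_E}$$

are real matrices, with $A\in\mathcal P_n(\gamma)$, $H=I$ and $\operatorname{rank}B=r$. On $E$ we have $A=(1+\mathrm i\gamma)I$ and $B^T=0$.

Let $\mathcal V$ be the bundle over $\mathcal X$ with fibre $\operatorname{Hom}(\ell,\mathbb C^n/E)^s$. Each tuple $(M_1,\dots,M_s)$ of constant complex matrices defines a holomorphic section, and these sections span every fibre.

Each such section has a zero. Indeed, put $M_0=I$. The equations

$$(M_a\xi)^T(M_b\xi)=0,\qquad0\le a\le b\le s,$$

are homogeneous and fewer than $n$ in number, so they have a solution $\xi\ne0$ in $\mathbb C^n$. The vectors $M_a\xi$ span an isotropic subspace of dimension at most $p$. It extends to an isotropic $E$ of dimension $p$, and the section vanishes at $(\mathbb C\xi,E)$.

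Now put $C_{ij}=(P_{ij}+A)^{-1}(P_{ij}-A)$. The $s$ real matrices $C_{ij}\cdots C_{i1}$ depend continuously on $E$, so they define a continuous section of $\mathcal V$. By Lemma 2.4, there are $E$ and $0\ne\xi_0\in E$ such that $C_{ij}\cdots C_{i1}\xi_0\in E$ for all $i,j$.

Take $e_0=(\operatorname{Re}\xi_0,0)$. Fix $i$ and write $\xi_j=C_{ij}\cdots C_{i1}\xi_0$. Since $B^T\xi_j=0$, induction gives $e_j=(\operatorname{Re}\xi_j,0)$, whatever $\tau$ and $Q$ are. Since $\xi_j^T\xi_j=0$, we have $\|e_j\|=\|\xi_j\|_2/\sqrt2$.

For $a=\xi_{j-1}$ and $b=\xi_j$ we have $P_{ij}(a-b)=(1+\mathrm i\gamma)(a+b)$. Multiplying by $(a-b)^*$ and taking imaginary parts gives

$$\gamma(\|a\|_2^2-\|b\|_2^2)=-2\operatorname{Im}(a^*b)\le2\|a\|_2\|b\|_2.$$

The positive root of $\gamma t^2+2t-\gamma$ is $q$. Hence $\|b\|_2\ge q\|a\|_2$, and the theorem follows. □

In particular, no list of jointly continuous rules for $\alpha P$ whose length is independent of $n$ can give termination within six steps on all problems, even if its best member is selected for each problem.

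## 3. Numerical results

We illustrate the theorems with two examples. All values are evaluated from closed formulas.

**Example 3.1.** Let $\gamma=1$, $n=m=5$, and

$$A_2=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad P_2=\begin{bmatrix}1&-1\\-1&3\end{bmatrix},\qquad B=\begin{bmatrix}I_4&\mathbf 1\\0&0\end{bmatrix},$$

where $\mathbf 1$ is the vector of ones. Put

$$A=\operatorname{diag}(I_2\otimes A_2,1),\qquad\widetilde A=\operatorname{diag}(A_2\otimes I_2,1),\qquad P_\star=\operatorname{diag}(I_2\otimes P_2,1).$$

The two leading blocks differ by a permutation of the unknowns. We use $\tau=\alpha$ and $Q=Q_P$.

With $P=H=I$ and $\alpha=\sqrt2$, both problems have $\rho(T)=(\sqrt2-1)^{1/2}\approx0.644$. Now take $P=P_\star$ and $\alpha=1$. Since

$$(P_2+A_2)^{-1}(P_2-A_2)=\begin{bmatrix}0&-1\\0&0\end{bmatrix},$$

the method terminates in four steps for $A$. However, $P_\star$ commutes with $\widetilde A$. Formula (2.5) at the eigenvalues $t=2\pm\sqrt2$ of $P_2$ gives $q_j^2=1/3$, and (2.7) then gives $\rho(T)=3^{-1/4}\approx0.760$. Thus the preconditioner that is ideal for $A$ is worse than $H$ for $\widetilde A$.

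**Example 3.2.** Let $B$ be the constraint matrix of the largest test in [10], so that $n=8192$ and $r=4096$. Table 1 bounds the number of steps needed to ensure $\|T^k\|\le10^{-6}$. The bounds concern the worst $A\in\mathcal P_n(\gamma)$, and say nothing about the particular convection–diffusion matrix of [10]. The lower bound (2.4) is evaluated with transient growth up to $L=10^6$ allowed.

**Table 1.** Worst-case numbers of UPSS steps.

| $\gamma$ | $\sqrt q$ | Any continuous rule | $P=H$, $Q=Q_P$ | Theorem 2.3(iii) |
|---|---|---|---|---|
| 1 | 0.6436 | $\ge24$ | $\le36$ | $\le6$ |
| 10 | 0.9513 | $\ge195$ | $\le328$ | $\le6$ |
| 100 | 0.9950 | $\ge1211$ | $\le3690$ | $\le6$ |

At this size and for these values of $\gamma$, no continuous rule within the stated growth limit improves the worst-case count of $P=H$, $Q=Q_P$ by more than a factor of $3.1$, although each individual problem can be solved in six steps.
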